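\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\makeatletter\renewcommand\@biblabel[1]{#1.}\makeatother
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Residual Mappings and Local Error Bounds for Affine Variational Inequalities on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Y.~Lim, H.~N.~Tuan and N.~D.~Yen [arXiv:2304.08884] considered affine variational inequalities on a Hilbert space, with a polyhedral convex constraint set and an operator of closed range. They proved that the inverse of the metric-projection residual is locally upper Lipschitzian at all points with a common modulus, and deduced a local error bound. We ask how far the Hilbert space assumption can be relaxed, among reflexive spaces of dimension at least two whose norm and dual norm are Fr\'echet differentiable. The upper Lipschitzian theorem holds in such a space if and only if the space is the $\ell_2$-sum of a Hilbert space and a finite-dimensional space whose squared norm is piecewise quadratic. The error bound extends further. It holds whenever the duality mapping is Lipschitzian, and in $L^p$ exactly when $p\ge2$. On a space isomorphic to its dual, however, it forces the space to be isomorphic to a Hilbert space.
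\end{quote}

\section{Introduction}

A \textit{local error bound} estimates the distance from a point to the solution set of a problem by a computable residual. For affine variational inequalities (AVIs) on polyhedral convex sets in $\R^n$, Luo and Tseng~\cite{LT} obtained such a bound with the natural residual $R(x)=x-P_C(x-Mx-q)$. The bound is also a consequence of a stronger fact, which follows from Robinson's theorem on polyhedral multifunctions~\cite{Rob}: $R^{-1}$ is locally upper Lipschitzian at every point, with a modulus independent of the point.

\medskip
Yen and Yang~\cite{YY} introduced AVIs on normed spaces and asked for local error bounds in that setting. Lim, Tuan and Yen~\cite{LTY} proved both the upper Lipschitzian property and the error bound on Hilbert spaces, for operators $M$ with closed range. The metric projection $P_C$ is also available in reflexive strictly convex spaces, and the corresponding fixed point form of a variational inequality is well known (see Alber~\cite{Alb}). It is therefore natural to ask in which spaces the two theorems of~\cite{LTY} remain true.

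\medskip
We know of no earlier answer to this question. Kanzow and Steck~\cite{KS} relate error bounds for variational problems on Banach spaces to an upper Lipschitzian property of the Karush--Kuhn--Tucker system, but their projection acts in a Hilbert space. Isomorphic characterizations of Hilbert spaces were obtained by Yannakakis~\cite{Yan} from the conclusion of Stampacchia's theorem, and by Borchard and Wachsmuth~\cite{BW} from smooth strongly convex functions. The classical isometric characterizations by linear projections or planar shadow boundaries are collected in~\cite{Ami}. Our hypothesis is only a one-sided Lipschitz estimate, and it leads to a class of spaces lying strictly between the Hilbert spaces and their isomorphic copies.

\medskip
We work in reflexive spaces of dimension at least two whose norm and dual norm are Fr\'echet differentiable. Our principal result is that the upper Lipschitzian theorem holds in such a space exactly when it has the form $H\oplus_2F$, where $H$ is a Hilbert space and $F$ is a finite-dimensional space with a piecewise quadratic squared norm. Necessity is proved in three steps, using only AVIs on hyperplanes. First, the common modulus forces the inverse of the duality mapping $J$ to send small planar sectors into planes. Second, it allows only finitely many directions for the derivatives of $J$ along parallel lines, and this makes $J$ locally linear on a dense open set. Third, the linear pieces turn out to be finite in number and separated by finitely many hyperplanes.

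\medskip
The error bound itself survives in more spaces. We prove it whenever $J$ is Lipschitzian. In $L^p$ with $p>2$ it is therefore true, although the theorem from which it is derived in~\cite{LTY} is false. For $1<p<2$ it fails, and the best H\"older exponent on bounded sets is $p-1$. On a non-Hilbertian space isomorphic to its dual, no renorming within our class restores it. We do not characterize all the spaces in which the error bound holds. Our negative results concern the residual built from the metric projection; a different residual is discussed after the proof of Theorem~\ref{T2}.

\medskip
Section~\ref{S2} fixes the notation and states the results. Section~\ref{S3} studies the duality mapping under the upper Lipschitzian hypothesis. The theorems are proved in Section~\ref{S4}.

\section{Preliminaries and the Main Results}\label{S2}

Throughout, $X$ is a real Banach space satisfying the following condition.

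\medskip
\noindent{\bf (H)} \textit{$X$ is reflexive, $\dim X\ge2$, and the norms of $X$ and $X^*$ are Fr\'echet differentiable away from the origin.}

\medskip
This covers the uniformly convex and uniformly smooth spaces of dimension at least two. Put $\varphi(u)=\frac12\|u\|^2$. Under (H), the function $\varphi$ is strictly convex and of class $C^1$, and the \textit{duality mapping} $J=\varphi'$ is a homeomorphism of $X$ onto $X^*$. Its inverse $G=J^{-1}$ is the derivative of the conjugate function $\varphi^*(f)=\frac12\|f\|^2$. Both $J$ and $G$ are strictly monotone, and
$$\langle Ju,u\rangle=\|u\|^2,\qquad \|Ju\|=\|u\|,\qquad J(tu)=tJu\quad(t\in\R).$$
We refer to~\cite{DGZ} for the differentiability theory of norms. An operator $B:X\to X^*$ is \textit{symmetric} if $\langle Bu,u'\rangle=\langle Bu',u\rangle$ for all $u,u'$.

A triple $\{M,q,C\}$ is called \textit{admissible} if $M:X\to X^*$ is a bounded linear operator with closed range, $q\in X^*$, and
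\begin{equation}\label{C}
C=\{x\in X:\ \langle a_i,x\rangle\le\alpha_i,\ i=1,\dots,m\}
\end{equation}
is a nonempty \textit{polyhedral convex set}, with $a_i\in X^*$ and $\alpha_i\in\R$. The normal cone $N_C(z)$ at $z\in C$ is the convex cone generated by the $a_i$ with $\langle a_i,z\rangle=\alpha_i$. The AVI with these data has the solution set
$$C^*=\{\bar x\in C:\ \langle M\bar x+q,x-\bar x\rangle\ge0\ \ \forall x\in C\}.$$
The metric projection satisfies $z=P_C(u)$ if and only if $z\in C$ and $J(u-z)\in N_C(z)$. The \textit{residual mapping} is
\begin{equation}\label{R}
R(x)=x-P_C\big(x-G(Mx+q)\big).
\end{equation}
On a Hilbert space this is the mapping studied in~\cite{LTY}. By the description of $P_C$,
\begin{equation}\label{Rinv}
R(x)=y\iff x-y\in C\ \text{ and }\ J\big(y-G(Mx+q)\big)\in N_C(x-y).
\end{equation}
In particular, $R^{-1}(0)=C^*$.

A multifunction $S$ between Banach spaces is \textit{locally upper Lipschitzian} at $\bar y$ with modulus $c$ if $S(y)\subset S(\bar y)+c\|y-\bar y\|\bar B$ for all $y$ near $\bar y$, where $\bar B$ is the closed unit ball. With the convention $d(x,\emptyset)=+\infty$, consider two properties of a triple.

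\medskip
\noindent{\bf (UL)} \textit{There is $c>0$ such that $R^{-1}$ is locally upper Lipschitzian at every point of $X$ with modulus $c$.}

\smallskip
\noindent{\bf (EB)} \textit{There are $c,\varepsilon>0$ such that $d(x,C^*)\le c\|R(x)\|$ whenever $\|R(x)\|\le\varepsilon$.}

\medskip
Clearly (UL) implies (EB). Theorems~2.1 and~2.2 of~\cite{LTY} say that every admissible triple on a Hilbert space has these properties.

\begin{Definition}{\rm A finite-dimensional, smooth and strictly convex normed space is \textit{piecewise Euclidean} if it is a union of finitely many polyhedral convex cones, on each of which the squared norm agrees with a quadratic form.}
\end{Definition}

Such a norm need not be Euclidean. For example, let $|\cdot|$ and $d_0$ be the Euclidean norm and distance in $\R^2$, let $K=\{x:x_2\ge2|x_1|\}$, and put
$$\|x\|^2=|x|^2+d_0(x,K)^2+d_0(x,-K)^2.$$
This defines a piecewise Euclidean norm. Its square equals $2|x|^2$ on $K$ and $13/5$ at $(1,0)$, so it is not a quadratic form.

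We write $H\oplus_2F$ for the direct sum normed by $\|(u,x)\|^2=\|u\|^2+\|x\|^2$. Either summand may be zero.

\begin{Theorem}\label{T1}
For a space $X$ satisfying {\rm(H)}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Every admissible triple has property {\rm(UL)}.
\item[\rm(b)] Property {\rm(UL)} holds whenever $C$ is a closed hyperplane through the origin, $q=0$, and the bounded operator $M$ has rank two or is invertible.
\item[\rm(c)] $X$ is linearly isometric to $H\oplus_2F$, where $H$ is a Hilbert space and $F$ is a finite-dimensional piecewise Euclidean space.
\end{itemize}
\end{Theorem}

Thus (a) makes $X$ isomorphic to a Hilbert space. If in addition the norm is of class $C^2$ away from the origin, then $X$ is a Hilbert space, because $\varphi''$ is then continuous on the connected set $X\setminus\{0\}$ and takes finitely many values.

\begin{Theorem}\label{T2}
Let $X$ satisfy {\rm(H)}, and suppose that for some $L>0$ and $\theta\in(0,1]$,
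\begin{equation}\label{Hol}
\|Ju-Ju'\|\le L\|u-u'\|^\theta\max\{\|u\|,\|u'\|\}^{1-\theta}\quad\forall u,u'\in X.
\end{equation}
Let $\{M,q,C\}$ be admissible. If $\theta=1$, then {\rm(EB)} holds. In any case, for each bounded set $D\subset X$ there are $c,\varepsilon>0$ such that
\begin{equation}\label{HEB}
d(x,C^*)\le c\|R(x)\|^\theta\quad\text{for all }x\in D\text{ with }\|R(x)\|\le\varepsilon.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{Cor}
Let $X=L^p(\mu)$, where $1<p<\infty$ and $\dim X\ge2$.
\begin{itemize}
\item[\rm(i)] If $p\ne2$, there is an admissible triple for which $R^{-1}$ fails, at some point, to be locally upper Lipschitzian with any modulus.
\item[\rm(ii)] If $p\ge2$, every admissible triple has property {\rm(EB)}.
\item[\rm(iii)] If $p<2$, then \eqref{HEB} holds for all admissible triples with $\theta=p-1$, and with no larger exponent. Moreover, there are an admissible triple with $C^*\ne\emptyset$ and points $x^k$ such that $R(x^k)\to0$ and $d(x^k,C^*)\to\infty$.
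\end{itemize}
The counterexamples can be chosen with $M$ monotone and of rank at most two.
\end{Corollary}

Recall that $X$ has \textit{type} $r\in(1,2]$ if there is a constant $K$ such that $\mathbb E\|\sum_i\epsilon_ix_i\|\le K(\sum_i\|x_i\|^r)^{1/r}$ for all finite families in $X$, where the $\epsilon_i$ are independent uniform random signs. By Kahane's inequality, any other moment gives the same notion~\cite{AK}.

\begin{Theorem}\label{T3}
Let $X$ satisfy {\rm(H)} and be isomorphic to $X^*$, and let $\theta\in(0,1]$. Suppose that, whenever $C$ is a closed hyperplane through the origin, $M$ is invertible and $C^*=\{0\}$, there is $c>0$ with $\|x\|\le c\|R(x)\|^\theta$ for all $x\in C$ near $0$. Then $X$ has type $1+\theta$. In particular, if {\rm(EB)} holds for all admissible triples, then $X$ is isomorphic to a Hilbert space.
\end{Theorem}

For instance, let $1<p<2$ and $p'=p/(p-1)$. The space $\ell^p\oplus_2\ell^{p'}$ is isomorphic to its dual and has no type greater than $p$. Hence no equivalent norm satisfying (H) gives \eqref{HEB} for all admissible triples with an exponent greater than $p-1$.

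\medskip
We use the following known result.

\begin{Lemma}\label{Lpoly}{\rm(See \cite[Theorem~2.207]{BS} and \cite[Theorem~3.1]{LTY})}
Let $Y,W,Z$ be Banach spaces, $P\subset Y\times W$ a polyhedral convex set, and $z\in Z$. Let $T_1:Y\to Z$ and $T_2:W\to Z$ be bounded linear operators, with $T_2$ of closed range. Then
$$\Phi(y)=\{w\in W:\ T_1y+T_2w=z,\ (y,w)\in P\}$$
has a closed domain, on which it is Lipschitzian for the Hausdorff distance.
\end{Lemma}

As in~\cite{Rob,LTY}, this has the following consequence. Suppose that $S(y)=\bigcup_s\Pi(\Phi_s(y))$, where $\Pi$ is bounded and linear and the $\Phi_s$ are finitely many multifunctions as in the lemma. Then $S$ is locally upper Lipschitzian at all points with a common modulus. Indeed, near a point $\bar y$ only the $\Phi_s$ with $\bar y\in{\rm dom}\,\Phi_s$ contribute to the union.

Our test problems are described by the next lemma.

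\begin{Lemma}\label{Ltest}
Let $\|v\|=1$, $a=Jv$, $C=\ker a$, and $Qu=u-\langle a,u\rangle v$.
\begin{itemize}
\item[\rm(i)] One has $P_C=Q$ and
\begin{equation}\label{hyp}
R(x)=\langle a,x\rangle v+QG(Mx+q).
\end{equation}
The two terms lie in the complementary subspaces $\R v$ and $C$.
\item[\rm(ii)] Let $E$ be a two-dimensional subspace of $X^*$, or let $E=X^*$ if $X$ is isomorphic to $X^*$. For each nonzero $\beta\in E^*$ there is a bounded linear operator $M$ from $X$ onto $E$ with $\beta(Mx)=\langle a,x\rangle$ for all $x$. If $E=X^*$, then $M$ can be chosen invertible.
\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} (i) We have $Qu\in C$ and $J(u-Qu)\in\R a=N_C(Qu)$. So $P_C=Q$, and \eqref{hyp} follows from \eqref{R}.

(ii) Choose $e\in E$ with $\beta(e)=1$ and a bounded linear surjection $M_0:C\to\ker\beta$. If $E=X^*$, we can take an isomorphism, since all closed hyperplanes of a Banach space are isomorphic. Put $Mx=M_0Qx+\langle a,x\rangle e$. \eop

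\section{Rigidity Properties of the Duality Mapping}\label{S3}

We begin with three elementary facts.

\begin{Lemma}\label{Lel}
Let $V$ be a Banach space.
\begin{itemize}
\item[\rm(i)] Let $w:V\to\R$ be of class $C^1$ and positively homogeneous of degree two, and let $B:V\to V^*$ be bounded and symmetric. Suppose that, at every point $u$ of an open ball $U$, the vectors $w'(u)$ and $Bu$ are linearly dependent and $\langle Bu,u\rangle\ne0$. Then $w'=\lambda B$ on $U$ for a constant $\lambda$.
\item[\rm(ii)] Let $\mathcal B$ be a family of nonzero bounded symmetric operators from $V$ to $V^*$. If for each $v$ the set $\{Bv:B\in\mathcal B\}$ is covered by finitely many lines through the origin, then $\mathcal B$ is finite up to scalar multiples.
\item[\rm(iii)] If $J$ agrees with a bounded linear operator $B$ on a nonempty open subset of $X$, then $B$ is a symmetric isomorphism and $\langle B\cdot,\cdot\rangle$ is an inner product equivalent to the norm of $X$.
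\end{itemize}
\end{Lemma}

\noindent{\bf Proof.} (i) Write $w'(u)=\mu(u)Bu$. Euler's identity gives $2w(u)=\mu(u)\langle Bu,u\rangle$. It follows that $w(u)/\langle Bu,u\rangle$ has zero derivative on $U$, so $\mu$ is constant.

(ii) Suppose that $B_1,B_2,\dots$ in $\mathcal B$ are pairwise nonproportional. For $j\ne k$, consider the closed set of those $v$ for which $B_jv$ and $B_kv$ are linearly dependent. If it had an interior point, it would contain a ball on which $\langle B_kv,v\rangle\ne0$. Then (i), with $w(v)=\frac12\langle B_jv,v\rangle$, would give $B_j=\lambda B_k$. So all these sets are nowhere dense. Baire's theorem yields $v$ for which the vectors $B_kv$ are pairwise linearly independent, a contradiction.

(iii) As a second derivative of the convex function $\varphi$, the operator $B$ is symmetric and positive semidefinite. It maps an open set injectively onto an open set, so it is an isomorphism. The Cauchy--Schwarz inequality gives $\|Bu\|^2\le\|B\|\langle Bu,u\rangle$, which proves the last assertion. \eop

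\textit{In the rest of this section we assume condition {\rm(b)} of Theorem~\ref{T1}.} The next lemma exploits the homogeneity of $R$ through a descent argument of Caristi--Ekeland type.

\begin{Lemma}\label{Lflat}
If $a,h\in X^*$ are linearly independent, then there are $\tau_1\in(0,1]$ and a two-dimensional subspace $V\subset X$ such that $G(a+\tau h)\in V$ for all $\tau\in[0,\tau_1]$.
\end{Lemma}

\noindent{\bf Proof.} We may assume that $\dim X\ge3$ and, after scaling $a$ and $h$, that $\|a\|=1$. Put $v=Ga$, and let $C$ and $Q$ be as in Lemma~\ref{Ltest}. Choose $e_1,e_2\in C$ and $\xi_1,\xi_2\in X^*$ with $\langle\xi_i,e_j\rangle=\delta_{ij}$. Take $q=0$ and the rank-two operator
$$Mx=\langle\xi_1,x\rangle a+\langle\xi_2,x\rangle h.$$
Let $c$ be a modulus in (UL), and put $\kappa=c\max\{\|\xi_1\|,\|\xi_2\|\}$. The functions
$$\chi(\tau)=QG(a+\tau h),\qquad\rho(\tau)=\|\chi(\tau)\|$$
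are continuous. They vanish only at $\tau=0$, since $QGf=0$ means $f\in\R a$. By \eqref{hyp},
\begin{equation}\label{hom}
R(x)=r\chi(\sigma)\quad\text{if }x\in C,\ \langle\xi_1,x\rangle=r,\ \langle\xi_2,x\rangle=r\sigma.
\end{equation}
Fix $\tau_0\in(0,1]$ such that $\kappa\rho\le1/2$ on $[0,\tau_0]$.

\smallskip
{\sc Claim}\ \textit{Arbitrarily close to each $\tau\in(0,\tau_0]$ there is a number $\sigma$ such that $\chi(\sigma)\in\R\chi(\tau)$, $\rho(\sigma)<\rho(\tau)$, and}
$$|\sigma-\tau|\le4\kappa\big(\rho(\tau)-\rho(\sigma)\big).$$

For $\delta>0$, the point $x_\delta=(1+\delta)(e_1+\tau e_2)$ has residual $(1+\delta)\chi(\tau)$. If $\delta$ is small, (UL) at $\chi(\tau)$ gives $x'$ with $R(x')=\chi(\tau)$ and $\|x'-x_\delta\|\le c\delta\rho(\tau)$. Since $\chi(\tau)\in C$, formula \eqref{hyp} shows that $x'\in C$. The number $r=\langle\xi_1,x'\rangle$ satisfies
$$|r-1-\delta|\le\kappa\delta\rho(\tau)\le\delta/2,$$
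so $r\ge1+\delta/2$. Put $\sigma=\langle\xi_2,x'\rangle/r$. As $\tau\le1$,
$$r|\sigma-\tau|\le|r\sigma-(1+\delta)\tau|+\tau|1+\delta-r|\le2\kappa\delta\rho(\tau).$$
By \eqref{hom}, $\chi(\sigma)=\chi(\tau)/r$, and hence $\rho(\tau)-\rho(\sigma)\ge\delta\rho(\tau)/(2r)$. These estimates prove the claim, since $\delta$ can be arbitrarily small.

\smallskip
Choose $\tau_1>0$ with $\tau_1+4\kappa\rho(\tau_1)\le\tau_0$. The closed set $Z=\{\sigma\in\R:\chi(\sigma)\in\R\chi(\tau_1)\}$ contains $0$ and $\tau_1$. Suppose that some $s\in(0,\tau_1)$ is not in $Z$. Then
$$Z_s=\big\{\sigma\in Z:\ \sigma\ge s,\ |\sigma-\tau_1|\le4\kappa\big(\rho(\tau_1)-\rho(\sigma)\big)\big\}$$
is a compact subset of $(s,\tau_0]$ containing $\tau_1$. Let $\tau$ minimize $\rho$ on $Z_s$, and take $\sigma>s$ as in the claim. Then $\sigma\in Z_s$ by the triangle inequality, and $\rho(\sigma)<\rho(\tau)$, a contradiction. Therefore $[0,\tau_1]\subset Z$, and $V={\rm span}\{v,\chi(\tau_1)\}$ has the required property. \eop

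For a closed subspace $E\subset X^*$ and $v\in X$, let $T(E,v)$ be the set of all $g\in E$ for which there is $u\in X$ such that
\begin{equation}\label{Tdef}
J(u+tv)\in E\ \text{ for all small }|t|,\qquad J(u+tv)=Ju+tg+o(t).
\end{equation}

\begin{Lemma}\label{Ldir}
Let $E$ be as in Lemma~{\rm\ref{Ltest}(ii)}. For each $v\in X$, the set $T(E,v)$ is covered by finitely many lines through the origin.
\end{Lemma}

\noindent{\bf Proof.} We may assume that $\|v\|=1$. Fix a nonzero $\beta\in E^*$. Take $C$, $Q$ and $M$ from Lemma~\ref{Ltest}, and put $q=0$. Then
$$R(x)=\beta(Mx)v+QG(Mx).$$
Let $c$ be a modulus in (UL). We show that
\begin{equation}\label{gap}
\|g\|\le c\|M\|\,|\beta(g)|\quad\text{for all }g\in T(E,v)\text{ with }\beta(g)\ne0.
\end{equation}

Let $u$ be as in \eqref{Tdef}. For small $|t|$, put $f_t=J(u+tv)$ and $\psi(t)=\beta(f_t)$, and choose $x_t$ with $Mx_t=f_t$. Then $R(x_t)=\psi(t)v+Qu$. By (UL) at $R(x_0)$, for small $|t|$ there is $x_t'$ with
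$$R(x_t')=R(x_0),\qquad\|x_t'-x_t\|\le c|\psi(t)-\psi(0)|.$$
The equality means that $\beta(Mx_t')=\psi(0)$ and $G(Mx_t')=u+s_tv$ for some $s_t\in\R$. The inequality implies that $Mx_t'\to f_0$ as $t\to0$, and so $s_t\to0$. Thus $Mx_t'=f_{s_t}$ and $\psi(s_t)=\psi(0)$. Since $\psi'(0)=\beta(g)\ne0$, we get $s_t=0$ for small $|t|$. Consequently,
$$\|f_t-f_0\|=\|Mx_t-Mx_t'\|\le c\|M\|\,|\psi(t)-\psi(0)|.$$
Dividing by $|t|$ and letting $t\to0$ gives \eqref{gap}. Note that $c\|M\|$ does not depend on $u$.

Suppose now that $T(E,v)$ contains pairwise linearly independent vectors $g_1,g_2,\dots$ By reflexivity, we may assume that $g_k/\|g_k\|$ converges weakly to some $g\in E$. After discarding at most one term, no $g_k$ is a multiple of $g$. Each condition $\beta(g_k)=0$ then defines a proper closed subspace of $\{\beta\in E^*:\beta(g)=0\}$. By Baire's theorem there is $\beta$ with $\beta(g)=0$ and $\beta(g_k)\ne0$ for all $k$. For this $\beta$ we have $\beta(g_k)/\|g_k\|\to0$, contrary to \eqref{gap}. \eop

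\begin{Lemma}\label{Lseg}
Every nondegenerate segment in $X^*$ contains a nondegenerate subsegment on which $G$ is affine.
\end{Lemma}

\noindent{\bf Proof.} Let the segment be $[a,a+h]$. Since $G$ is linear on every line through the origin, we may assume that $E={\rm span}\{a,h\}$ is two-dimensional. Take $\tau_1$ and $V$ from Lemma~\ref{Lflat}. The sector
$$\Sigma=\{r(a+\tau h):\ r>0,\ 0<\tau<\tau_1\}$$
is open in $E$, and $G$ maps it continuously and injectively into $V$. By invariance of domain, $O=G(\Sigma)$ is open in $V$.

The restriction map $\pi:E\to V^*$ is an isomorphism. Indeed, let $g\in E\setminus\{0\}$ and $f\in\Sigma$. For small $t>0$, the vector $G(f+tg)-Gf$ lies in $V$, and $g$ is positive on it by strict monotonicity. Writing $w=\varphi|_V$, we therefore have
\begin{equation}\label{Jw}
J=\pi^{-1}\circ w'\quad\text{on }O.
\end{equation}

By Alexandrov's theorem (see \cite[Theorem~13.51]{RW}), the gradient of a differentiable convex function on a finite-dimensional space has a symmetric derivative almost everywhere. Let $O'$ be the dense set of points $u\in O$ at which $w'$ has such a derivative $B_u$. Homogeneity gives $B_uu=w'(u)\ne0$. By \eqref{Jw}, $\pi^{-1}B_uv\in T(E,v)$ for all $v\in V$. Lemmas~\ref{Ldir} and~\ref{Lel}(ii) now provide nonzero symmetric operators $B_1,\dots,B_N$ such that each $B_u$ is a multiple of one of them.

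The relatively closed sets
$$O_i=\{u\in O:\ w'(u)\text{ and }B_iu\text{ are linearly dependent}\}$$
cover $O'$, and hence cover $O$. So some $O_i$ contains a ball $U$ of $V$, which we may shrink so that $\langle B_iu,u\rangle\ne0$ on $U$. By Lemma~\ref{Lel}(i) and \eqref{Jw}, $J$ agrees on $U$ with a linear map from $V$ to $E$. This map is injective, hence bijective. Thus $G$ is linear on a nonempty open subset of $\Sigma$, and by homogeneity on the cone generated by that subset. This cone contains a nondegenerate subsegment of $[a,a+h]$. \eop

\begin{Lemma}\label{Ldense}
Every nonempty open subset of $X$ contains a nonempty open set on which $J$ agrees with a bounded linear operator.
\end{Lemma}

\noindent{\bf Proof.} Let $W\subset X^*$ be an open ball. For rationals $0<t_1<t_2<1$, consider the pairs $(f,f')\in W\times W$ for which $t\mapsto G((1-t)f+tf')$ is affine on $[t_1,t_2]$. These pairs form a relatively closed set. By Lemma~\ref{Lseg}, the countably many sets so obtained cover $W\times W$, so one of them has an interior point. Describing the subsegments by their midpoints and directions, we find $\bar f\in W$, $g\in X^*$ and $\delta>0$ such that
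\begin{equation}\label{aff}
t\mapsto G(f+tk)\text{ is affine on }[-1,1]\text{ whenever }\|f-\bar f\|<\delta,\ \|k-g\|<\delta.
\end{equation}

Let $\|f-\bar f\|<\delta/2$ and $\|h\|<\delta$, and choose $\eta\in(0,1/2]$ with $\eta(\|g\|+\delta)\le\delta/2$. By \eqref{aff}, the mapping
$$\Gamma(s,t)=G\big(f+s(g+h)+t(g-h)\big),\qquad|s|,|t|\le\eta,$$
is affine in each variable. So $\Gamma(s,t)=c_0+sc_1+tc_2+st\,c_3$ with $c_i\in X$. Since $\Gamma(s,s)=G(f+2sg)$ is affine in $s$, we have $c_3=0$. Hence $\Gamma(s,-s)=G(f+2sh)$ is affine in $s$.

It follows that $G$ is affine along every segment in the open ball with center $\bar f$ and radius $\delta/2$. Being continuous and homogeneous, $G$ agrees on that ball with a bounded linear operator $A$. Since $G$ is a homeomorphism, $A$ is an isomorphism, and $J=A^{-1}$ on a nonempty open subset of $G(W)$. Every nonempty open subset of $X$ contains a set of the form $G(W)$. \eop

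\section{Proofs of the Main Results}\label{S4}

{\bf Proof of Theorem~\ref{T1}.} The implication (a)$\Rightarrow$(b) is immediate.

\smallskip
(b)$\Rightarrow$(c). Let $\mathcal B$ be the family of bounded linear operators that agree with $J$ on some nonempty open set. It is nonempty by Lemma~\ref{Ldense}, so $X$ is isomorphic to $X^*$ by Lemma~\ref{Lel}(iii). Hence Lemma~\ref{Ldir} applies with $E=X^*$. Since $Bv\in T(X^*,v)$ for $B\in\mathcal B$ and $v\in X$, Lemma~\ref{Lel}(ii) gives pairwise nonproportional $B_1,\dots,B_N\in\mathcal B$ such that each member of $\mathcal B$ is a multiple of one of them. The closed sets
$$X_i=\{u\in X:\ Ju\text{ and }B_iu\text{ are linearly dependent}\}$$
cover a dense set by Lemma~\ref{Ldense}, and so they cover $X$.

For $i\ne j$, a nonzero point of $X_i\cap X_j$ belongs to one of the proper closed subspaces
$$L_{ij}(\lambda)=\ker(B_i-\lambda B_j),\qquad\lambda\in\R.$$
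For fixed $i,j$, symmetry shows that these subspaces are pairwise orthogonal for the inner product $\langle B_j\cdot,\cdot\rangle$. Therefore at most two of them are hyperplanes, and every nonzero point has a neighborhood meeting at most one of them.

Let $\ker b_1,\dots,\ker b_l$ be all the hyperplanes among the $L_{ij}(\lambda)$. By a \textit{cell} we mean a nonempty set of the form $\{u:\pm\langle b_k,u\rangle>0,\ k=1,\dots,l\}$, with a fixed sign for each $k$. If $l=0$, the only cell is $X$. The closures of the cells are finitely many polyhedral convex cones covering $X$.

\smallskip
{\sc Claim}\ \textit{For each cell $K$ there is $B_K\in\mathcal B$ such that $J=B_K$ on $\overline K$.}

\smallskip
Every point of $K\setminus\{0\}$ lies in an open ball $U\subset K\setminus\{0\}$ that meets only finitely many of the $L_{ij}(\lambda)$, say $L_1,\dots,L_n$. Each of these has codimension at least two. The set $U_0=U\setminus\bigcup_sL_s$ is dense in $U$. It is also connected: given $u_1,u_2\in U_0$, choose $u\in U$ outside the proper closed subspaces $L_s+\R u_1$ and $L_s+\R u_2$; then the segments $[u_1,u]$ and $[u,u_2]$ lie in $U_0$.

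The relatively closed sets $X_i\cap U_0$ are disjoint and cover $U_0$. So $U_0\subset X_i$ for some $i$, and then $U\subset X_i$. By Lemma~\ref{Lel}(i), $J$ agrees on $U$ with a multiple of $B_i$. Thus $J$ is locally linear on the connected set $K\setminus\{0\}$, where it must agree with a single operator. The claim follows by continuity.

\smallskip
Put $H=\bigcap_k\ker b_k$, with $H=X$ if $l=0$. For every cell we have $H\subset\overline K$ and $H+\overline K=\overline K$. Hence $Ju=B_Ku$ for all $u\in H$ and all $K$, and $H$ is a Hilbert space in the given norm. Moreover,
$$F=\{x\in X:\ \langle Ju,x\rangle=0\ \ \forall u\in H\}$$
is the orthogonal complement of $H$ for each of the inner products $\langle B_K\cdot,\cdot\rangle$. So $X=H\oplus F$ and $\dim F\le l$. For $u\in H$ and $x\in F\cap\overline K$,
$$\|u+x\|^2=\langle B_K(u+x),u+x\rangle=\|u\|^2+\|x\|^2,\qquad\|x\|^2=\langle B_Kx,x\rangle.$$
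As a subspace of $X$, the space $F$ is smooth and strictly convex. This proves (c).

\smallskip
(c)$\Rightarrow$(a). The space $X$ is covered by finitely many polyhedral convex cones $K_j$ on which $\varphi$ is a continuous quadratic form. Those with empty interior can be discarded. Then $J=B_j$ on $K_j$, where $B_j$ is an isomorphism by Lemma~\ref{Lel}(iii). The polyhedral convex cones $D_j=B_j(K_j)$ cover $X^*$, and $G=A_j:=B_j^{-1}$ on $D_j$.

Let $\{M,q,C\}$ be admissible, with $C$ given by \eqref{C}. For $\lambda\in\R^m$, write $n(\lambda)=\sum_i\lambda_ia_i$. By \eqref{Rinv}, $R(x)=y$ if and only if there are $\lambda\in\R^m$, a set $I\subset\{1,\dots,m\}$ and indices $j,k$ such that
\begin{equation}\label{sys}
\begin{cases}
A_j(Mx+q)+A_kn(\lambda)=y,\\
Mx+q\in D_j,\quad n(\lambda)\in D_k,\quad x-y\in C,\\
\langle a_i,x-y\rangle=\alpha_i,\ \ \lambda_i\ge0\quad(i\in I),\\
\lambda_i=0\quad(i\notin I).
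\end{cases}
\end{equation}
The last three lines define a polyhedral convex set of triples $(y,x,\lambda)$. The range of $(x,\lambda)\mapsto A_jMx+A_kn(\lambda)$ is the sum of a closed subspace and a finite-dimensional one, so it is closed. Hence the solutions $(x,\lambda)$ of \eqref{sys} define a multifunction of $y$ to which Lemma~\ref{Lpoly} applies. There are finitely many choices of $(I,j,k)$, and (UL) follows from the remark after that lemma. \eop

\noindent{\bf Proof of Theorem~\ref{T2}.} For $w\in X^*$, put
$$S(w)=\{z\in C:\ w\in Mz+q+N_C(z)\}.$$
Thus $z\in S(w)$ if and only if, for some $\lambda$ and $I$, one has $Mz+q+n(\lambda)=w$, $z\in C$, and the last two lines of \eqref{sys} hold with $z$ in place of $x-y$. The operator $(z,\lambda)\mapsto Mz+n(\lambda)$ has closed range. So $S$ is locally upper Lipschitzian at all points with a common modulus. As $S(0)=C^*$, there are $c_0,\varepsilon_0>0$ such that
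\begin{equation}\label{nc}
d(z,C^*)\le c_0\|w\|\quad\text{if }z\in S(w)\text{ and }\|w\|\le\varepsilon_0.
\end{equation}
This step is the argument of~\cite{LTY}, which needs no inner product.

Given $x$, put $y=R(x)$, $z=x-y$ and $u=G(Mx+q)$. By \eqref{Rinv}, $z\in C$ and $-J(u-y)\in N_C(z)$. Since $Mz+q=Ju-My$, we get $z\in S(w)$ for
$$w=Ju-J(u-y)-My.$$
By \eqref{Hol},
$$\|w\|\le L\|y\|^\theta\big(\|Mx+q\|+\|y\|\big)^{1-\theta}+\|M\|\,\|y\|.$$
Suppose that $\|y\|\le1$. The right-hand side is then at most a constant times $\|y\|^\theta$, for all $x\in X$ if $\theta=1$, and for all $x\in D$ in general. Both assertions follow from \eqref{nc} and $d(x,C^*)\le\|y\|+d(z,C^*)$. \eop

\noindent{\bf Remark.} The Hilbert space residual has another extension, which does not use the metric projection. Put $\widetilde R(x)=x-z$, where $z$ minimizes $\langle Mx+q,z-x\rangle+\varphi(z-x)$ over $C$. The optimality condition gives $\widetilde R^{-1}(y)=y+S(Jy-My)$. Since $\|Jy\|=\|y\|$, the error bound for $\widetilde R$ holds under (H) alone, and the analogue of (UL) holds whenever $J$ is Lipschitzian.

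\medskip
\noindent{\bf Proof of Corollary~\ref{Cor}.} In $L^p$ one has $Ju=\|u\|^{2-p}|u|^{p-1}{\rm sgn}\,u$. Put $\theta=\min\{1,p-1\}$. For real $s$ and $t$, the quantity $\big||s|^{p-1}{\rm sgn}\,s-|t|^{p-1}{\rm sgn}\,t\big|$ is at most $2|s-t|^{p-1}$ if $p\le2$, and at most $(p-1)(|s|+|t|)^{p-2}|s-t|$ if $p\ge2$. Integration, with H\"older's inequality in the second case, shows that $J$ is $\theta$-H\"older on the unit sphere. By homogeneity this gives \eqref{Hol}. Theorem~\ref{T2} now yields (ii) and the positive assertion in (iii).

For the examples, take disjointly supported unit vectors $e_1,e_2$. Put $e_i^*=Je_i$, $x_i=\langle e_i^*,x\rangle$, $p'=p/(p-1)$, and
$$\gamma(t)=(1+|t|^{p'})^{(2-p')/p'}.$$
For $\{i,j\}=\{1,2\}$ one has
$$G(te_i^*\pm e_j^*)=\gamma(t)\big(|t|^{p'-1}({\rm sgn}\,t)\,e_i\pm e_j\big).$$
We use Lemma~\ref{Ltest}(i) with $v=e_1$.

For (i), let $C=\{x:x_1=0\}$, $Mx=x_2e_1^*-x_1e_2^*$ and $q=0$. If $x_1=1$, then $R(x)=e_1-\gamma(x_2)e_2$. As $p\ne2$, the equality $\gamma(t)=1$ holds only at $t=0$. Hence
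$$R^{-1}(e_1-e_2)=\{x:x_1=1,\ x_2=0\}.$$
The point $e_1+te_2$ is at distance $|t|$ from this set. Its residual differs from $e_1-e_2$ by $|\gamma(t)-1|=O(|t|^{p'})=o(|t|)$. This proves (i).

For (iii), note that $p'>2$, so $\gamma\le1$ and $\gamma(t)\to0$ as $t\to\infty$. First let $C=\{x:x_1=0\}$, $Mx=x_2e_2^*$ and $q=e_1^*$. Then $C^*=\{x:x_1=x_2=0\}$, and for $t>0$,
$$d(te_2,C^*)=t,\qquad\|R(te_2)\|=\gamma(t)t^{p'-1}\le t^{1/(p-1)}.$$
Letting $t\to0$ excludes every exponent greater than $p-1$.

Next let $C=\{x:x_1=0,\ x_2\ge0\}$, $Mx=x_2e_1^*-x_1e_2^*$ and $q=e_2^*$. Again $C^*=\{x:x_1=x_2=0\}$. For $t\ge1$, the projection of $te_2-G(te_1^*+e_2^*)$ on the hyperplane $\{x_1=0\}$ is $(t-\gamma(t))e_2$. This point lies in $C$, so it is also the projection on $C$. Thus $R(te_2)=\gamma(t)e_2\to0$, while $d(te_2,C^*)=t\to\infty$. \eop

\noindent{\bf Proof of Theorem~\ref{T3}.} We first show that $J$ is pointwise H\"older. Let $\|v\|=1$, $a=Jv$ and $C=\ker a$. By Lemma~\ref{Ltest}(ii), there is an invertible $M$ with $\langle Mx,v\rangle=\langle a,x\rangle$ for all $x$. Take $q=a$. A point $x\in C$ is a solution if and only if $Mx+a\in\R a$. Evaluating at $v$, we see that this means $Mx=0$. So $C^*=\{0\}$.

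For $u$ near $v$, put $\mu=\langle Ju,v\rangle$, $f=Ju/\mu$ and $x=M^{-1}(f-a)$. Then $x\in C$, and $\mu\to1$ and $x\to0$ as $u\to v$. By \eqref{hyp}, $R(x)=Q(u-v)/\mu$. The hypothesis therefore gives $\|f-a\|=O(\|u-v\|^\theta)$. Since $Ju=\|u\|f/\|f\|$, we obtain
$$\|Ju-Jv\|=O(\|u-v\|^\theta)\quad\text{as }u\to v.$$
By homogeneity, such an estimate holds at every point of $X$.

The passage from this estimate to type is an argument of the kind used by Fabian, Whitfield and Zizler~\cite{FWZ} (see also \cite[Chapter~V]{DGZ}). Put
$$\Delta(u,h)=\varphi(u+h)-\varphi(u)-\langle Ju,h\rangle.$$
By convexity, $0\le\Delta(u,h)\le\langle J(u+h)-Ju,h\rangle$. Hence the closed sets
$$Y_k=\{u:\ \Delta(u,h)\le k\|h\|^{1+\theta}\text{ whenever }\|h\|\le1/k\},\qquad k=1,2,\dots,$$
cover $X$. By Baire's theorem, some $Y_k$ contains an open ball with center $u_0$ and radius $r\le1/k$.

Let $\psi(h)=\Delta(u_0,h)$ and $f_0=Ju_0$. Fenchel's inequality gives
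$$\psi(h)\ge\langle g,h\rangle-\big[\varphi^*(f_0+g)-\varphi^*(f_0)-\langle g,u_0\rangle\big]\quad\forall g\in X^*.$$
The bracket is $o(\|g\|)$. Choose $s>0$ such that it is at most $sr/2$ when $\|g\|=s$. Taking the supremum over these $g$, we get $\psi(h)\ge\delta:=sr/2$ whenever $\|h\|\ge r$.

Let $x_1,\dots,x_n\in X$, not all zero. Put $\sigma=(\sum_i\|x_i\|^{1+\theta})^{1/(1+\theta)}$ and $\zeta_j=\sum_{i\le j}\epsilon_ix_i$, with $\zeta_0=0$. Assume first that $\sigma\le r$. Let $\nu$ be the first $j$ with $\|\zeta_j\|\ge r$, and put $\nu=n$ if there is none. On the event $\{j<\nu\}$ we have $u_0+\zeta_j\in Y_k$. There the conditional expectation of $\psi(\zeta_{j+1})-\psi(\zeta_j)$, given $\epsilon_1,\dots,\epsilon_j$, is at most $k\|x_{j+1}\|^{1+\theta}$, because the linear term has mean zero. Summing over $j$ gives
$$\delta\,\mathbb P(\|\zeta_n\|\ge r)\le\mathbb E\,\psi(\zeta_\nu)\le k\sigma^{1+\theta}.$$
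For an arbitrary family and $t\ge\sigma$, apply this to the vectors $rx_i/t$. With $K=kr^{1+\theta}/\delta$ we get $\mathbb P(\|\zeta_n\|\ge t)\le K(\sigma/t)^{1+\theta}$. Integration in $t$ yields $\mathbb E\|\zeta_n\|\le(1+K/\theta)\sigma$. So $X$ has type $1+\theta$.

Finally, suppose that (EB) holds for all admissible triples. Since the mapping \eqref{hyp} is continuous, the hypothesis of the theorem holds with $\theta=1$, and $X$ has type~$2$. The dual of a space of type~$2$ has cotype~$2$~\cite{AK}, so $X\cong X^*$ has cotype~$2$ as well. By Kwapie\'n's theorem~\cite{Kwa}, a Banach space of type~$2$ and cotype~$2$ is isomorphic to a Hilbert space. \eop

\end{document}
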